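# A short convergence proof for the Dinh–Muu projection algorithms for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh and Muu gave a projection algorithm for equilibrium problems in $\mathbb R^n$, and a hybrid variant that finds the solution nearest to a given point. We give a short, self-contained proof of both convergence theorems under their hypotheses: a solution exists, and the bifunction is jointly continuous, convex in its second variable on an open convex set containing the feasible set, and pseudomonotone with respect to the solution set. Each outcome of the linesearch is converted at once into an inequality for values of the bifunction. Consequently the proof needs neither bounds nor limits for subgradients, and no case distinction on the stepsizes.

**Keywords:** pseudomonotone equilibria; Ky Fan inequality; projection method; Armijo linesearch; bilevel equilibria

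**AMS Subject Classifications:** 65K10; 90C25

## 1. Introduction and motivation

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\Omega\supseteq C$ be open and convex. Given $f:C\times\Omega\to\mathbb R$ with $f(x,x)=0$ on $C$, the equilibrium problem reads

$$\text{find } x^*\in C \text{ such that } f(x^*,v)\ge 0\quad\forall v\in C. \tag{EP}$$

Its solution set is denoted by $S$.

Dinh and Muu [1] carried the projection method of Solodov and Svaiter [2] over from variational inequalities to (EP). Their main result [1, Theorem 3.1] is that the iterates converge to a solution if $S\neq\emptyset$ and $f$ is jointly continuous, convex in its second variable and pseudomonotone with respect to $S$. Under the same hypotheses, a variant with the cuts of [3] converges to the solution nearest to a prescribed point [1, Theorem 4.1]. Later papers modify the algorithm in order to weaken the monotonicity assumption and to work in Hilbert spaces [4–6].

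The proof in [1] factors each projection through a projection onto a halfspace and derives a descent estimate involving the norm of a subgradient. It then uses local boundedness of the subdifferential [7, Theorem 24.5] and closedness of its graph, and it treats vanishing and nonvanishing stepsizes separately. Among analyses of related algorithms, that of Deng, Hu and Fang [5] avoids the factorization, but still bounds the subgradients and splits into the same two cases. The split also appears for variational inequalities in [8].

The purpose of this paper is to prove both theorems of [1] without any of these steps. We use two observations, recorded in Lemma 3.1.

* A rejected trial point satisfies an inequality involving no subgradient. The same inequality holds trivially at the far end of the search segment, so acceptance at the first trial is not a special case.
* The distance from the iterate to the accepted trial point is controlled by one value of $f$, taken near the diagonal when the projection step is short.

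It then suffices to pass to the limit in these inequalities, using the continuity of $f$.

The remaining ingredients are known, although we prove them where they are needed. The expression in (3.4) is essentially the one tested in the linesearch of Quoc, Muu and Nguyen [9]. The direct use of the projection inequality appears in [8, Proposition 3.7], and the estimate $\langle g,x-z\rangle\le\langle g,x-u\rangle$ in [5, (24)]. Yen and Muu [10] use continuity of $f$ at a perturbed second argument, without a case split on the stepsizes, for a different algorithm with prescribed diminishing steps. The end of the proof of Lemma 3.2 is the auxiliary problem principle [11], and Section 4 follows the usual argument for hybrid projection methods [3,12].

Section 2 fixes the assumptions. Section 3 proves the main theorem, and Section 4 treats the bilevel problem.

## 2. Preliminaries

The following assumptions are in force throughout.

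**(A1)** $f$ is jointly continuous on $C\times\Omega$.

**(A2)** $f(x,\cdot)$ is convex on $\Omega$ for each $x\in C$.

**(A3)** $S\ne\emptyset$, and $f$ is pseudomonotone on $C$ with respect to $S$, that is, $f(v,s)\le0$ for all $v\in C$ and $s\in S$.

They are implied by the hypotheses of [1, Theorem 3.1], where $f$ is defined and continuous on all of $\Omega\times\Omega$. For $z\in C$ put

$$\partial_2f(z,z):=\{g\in\mathbb R^n:\ \langle g,v-z\rangle\le f(z,v)\ \ \forall v\in\Omega\}.$$

This set is nonempty, since a finite convex function on an open convex set has a subgradient at every point [7, Theorem 23.4].

Fix $\eta\in(0,1)$, $\rho>0$ and a function $G$ that is continuously differentiable and strongly convex on $C$. Write

$$\Delta(x,v):=\frac1\rho\big[G(v)-G(x)-\langle\nabla G(x),v-x\rangle\big].$$

Then $\Delta$ is continuous on $C\times C$, it is strongly convex in $v$, and there is $c>0$ with

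$$\Delta(x,v)\ge c\|v-x\|^2\quad\forall x,v\in C. \tag{2.1}$$

For a nonempty closed convex set $K$, the projection $p=P_K(a)$ satisfies $\langle a-p,v-p\rangle\le0$ for all $v\in K$. Also, expanding the square shows that, for any three points,

$$\langle a-p,v-p\rangle\le0\quad\Longrightarrow\quad\|v-p\|^2+\|p-a\|^2\le\|v-a\|^2. \tag{2.2}$$

## 3. Convergence of the projection algorithm

Both algorithms of [1] are built on the following procedure.

**Basic step** (from $x\in C$ to $u\in C$).

*Step 1.* Let $y$ be the unique minimizer over $C$ of the continuous, strongly convex function $f(x,\cdot)+\Delta(x,\cdot)$.

*Step 2.* Put $z_m:=x+\eta^m(y-x)$ for $m\ge0$. For $m=1,2,\dots$ choose any $g_m\in\partial_2f(z_m,z_m)$, and accept the first $m$ for which

$$\langle g_m,x-y\rangle\ge\Delta(x,y). \tag{3.1}$$

For this $m$, set $z:=z_m$ and $g:=g_m$.

*Step 3.* Set $u:=P_K(x)$, where $K:=\{v\in C:\langle g,v-z\rangle\le0\}$. This set contains $z$.

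**Algorithm 1.** Choose $x^0\in C$. For $k\ge0$, obtain $u^k$ from $x^k$ by the basic step and set $x^{k+1}:=u^k$.

*Remark 3.1.* The objective in Step 1 vanishes at $x$. Hence

$$f(x,y)+\Delta(x,y)\le0,\quad\text{with equality only if } y=x. \tag{3.2}$$

If $y=x$, then $m=1$ is accepted and $u=z=x$. In [1], Algorithm 1 stops when equality holds in (3.2). Here it repeats that iterate forever, so finite termination is covered by Theorem 3.1.

**Lemma 3.1.** *Under (A1)–(A3), the linesearch in the basic step terminates, and*

$$\|u-s\|^2+\|u-x\|^2\le\|x-s\|^2\quad\forall s\in S, \tag{3.3}$$

$$f(w,y)+\Delta(x,y)\ge0,\quad\text{where } w:=x+(z-x)/\eta\in C, \tag{3.4}$$

$$c\|z-x\|^2\le f(z,z+x-u)\quad\text{if } z+x-u\in\Omega. \tag{3.5}$$

*Proof.* If $m$ is rejected, then

$$f(z_m,y)\ge\langle g_m,y-z_m\rangle=-(1-\eta^m)\langle g_m,x-y\rangle\ge-\Delta(x,y).$$

The inequality $f(z_m,y)\ge-\Delta(x,y)$ also holds for $m=0$, because $z_0=y$. If every $m\geq1$ were rejected, letting $m\to\infty$ would give equality in (3.2). Then $y=x$, in which case $m=1$ is accepted, a contradiction. So some $m$ is accepted, and (3.4) follows because $w=z_{m-1}$.

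For $s\in S$, (A3) gives $\langle g,s-z\rangle\le f(z,s)\le0$. Thus $s\in K$, and (3.3) follows from (2.2).

Finally, let $t:=\eta^m\le1$. Using in turn (2.1), (3.1), $u\in K$ and $g\in\partial_2f(z,z)$, we get

$$c\|z-x\|^2\le t\,\Delta(x,y)\le\langle g,x-z\rangle\le\langle g,x-u\rangle\le f(z,z+x-u).\qquad\square$$

**Lemma 3.2.** *Assume (A1)–(A3). Let $\{x^k\}\subseteq C$ be any sequence converging to a point $\bar x$, and let $u^k$ be obtained from $x^k$ by the basic step. If $x^k-u^k\to0$, then $\bar x\in S$.*

*Proof.* Let $y^k,z^k,w^k$ be the points $y,z,w$ belonging to $x^k$. Put $r_k:=\max\{1,\|y^k-x^k\|\}$ and $v^k:=x^k+(y^k-x^k)/r_k$. The pairs $(x^k,v^k)$ lie in a compact subset of $C\times C$, so $-f(x^k,v^k)\le M$ for some $M$. By (2.1), (3.2) and convexity,

$$c\|y^k-x^k\|^2\le-f(x^k,y^k)\le-r_kf(x^k,v^k)\le Mr_k.$$

Hence $\{y^k\}$ and $\{z^k\}$ are bounded. Pass to a subsequence along which $y^k\to\bar y\in C$ and $z^k\to\bar z\in C$.

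Since $z^k+x^k-u^k\to\bar z$ and $\Omega$ is open, (3.5) applies for large $k$. It yields $c\|\bar z-\bar x\|^2\le f(\bar z,\bar z)=0$. So $\bar z=\bar x$, and therefore $w^k\to\bar x$. Taking limits in the minimizing property of $y^k$ and in (3.4), we obtain

$$f(\bar x,v)+\Delta(\bar x,v)\ \ge\ f(\bar x,\bar y)+\Delta(\bar x,\bar y)\ \ge\ 0\quad\forall v\in C.$$

Replace $v$ by $\bar x+\lambda(v-\bar x)$ with $0<\lambda\le1$. Convexity of $f(\bar x,\cdot)$ and differentiability of $G$ give $\lambda f(\bar x,v)+o(\lambda)\ge0$ as $\lambda\downarrow0$. Hence $f(\bar x,v)\ge0$ for all $v\in C$. $\square$

**Theorem 3.1** ([1, Theorem 3.1]). *Under (A1)–(A3), every sequence $\{x^k\}$ generated by Algorithm 1 converges to a point of $S$.*

*Proof.* By (3.3), $\|x^k-s\|$ is nonincreasing for each $s\in S$, and $\sum_k\|x^k-u^k\|^2<\infty$. So $\{x^k\}$ has a convergent subsequence, and its limit $\bar x$ lies in $S$ by Lemma 3.2. The nonincreasing sequence $\|x^k-\bar x\|$ tends to $0$ along this subsequence, and hence tends to $0$. $\square$

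## 4. Application to minimizing the Euclidean norm over the solution set

Given $x^g\in C$, consider the bilevel problem

$$\min\{\|x-x^g\|:\ x\in S\}. \tag{BP}$$

**Algorithm 2.** Set $x^1:=x^g$. For $k\ge1$, obtain $u^k$ from $x^k$ by the basic step, and put

$$B_k:=\{v:\|u^k-v\|\le\|x^k-v\|\},\qquad D_k:=\{v:\langle v-x^k,x^g-x^k\rangle\le0\},$$

$$A_k:=B_k\cap D_k\cap C,\qquad x^{k+1}:=P_{A_k}(x^g).$$

In [1], the choice $u^k:=x^k$ is prescribed separately when $y^k=x^k$. By Remark 3.1, the basic step gives the same point.

**Theorem 4.1** ([1, Theorem 4.1]). *Under (A1)–(A3), Algorithm 2 is well defined, Problem (BP) has a unique solution, and both $\{x^k\}$ and $\{u^k\}$ converge to it.*

*Proof.* We have $S\subseteq D_1=\mathbb R^n$. Suppose that $x^k$ is defined and $S\subseteq D_k$. By (3.3), the closed convex set $A_k$ contains $S$. So $x^{k+1}$ is defined, and $S\subseteq A_k\subseteq D_{k+1}$ by the projection inequality. By induction, the algorithm is well defined and $S\subseteq D_k$ for all $k$. Now (2.2) gives

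$$\|v-x^k\|^2+\|x^k-x^g\|^2\le\|v-x^g\|^2\quad\forall v\in S\cup\{x^{k+1}\}. \tag{4.1}$$

Taking $v\in S$ shows that $\{x^k\}$ is bounded. Taking $v=x^{k+1}$ then shows that $\|x^k-x^g\|$ is nondecreasing and convergent, and that $x^{k+1}-x^k\to0$. Since $x^{k+1}\in B_k$,

$$\|x^k-u^k\|\le2\|x^{k+1}-x^k\|\to0.$$

Let $\bar x$ be a cluster point of $\{x^k\}$. Then $\|x^k-x^g\|\to\|\bar x-x^g\|$, and $\bar x\in S$ by Lemma 3.2. So (4.1) with $v=\bar x$ gives $x^k\to\bar x$, whence $u^k\to\bar x$. In the limit, (4.1) becomes

$$\|v-\bar x\|^2+\|\bar x-x^g\|^2\le\|v-x^g\|^2\quad\forall v\in S.$$

Thus $\bar x$ is the unique solution of (BP). $\square$

## 5. Conclusion

Both convergence theorems of [1] have been proved for the original algorithms and with no additional hypothesis. They follow from the three inequalities of Lemma 3.1 and the single limit argument of Lemma 3.2, and subgradients occur only in the proof of Lemma 3.1. The factorization of the projection, the boundedness and closedness of the subdifferential, and the case analysis on stepsizes are not needed. Neither are the maximum theorem and the convexity of $S$, which [1] uses for the bilevel problem.
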